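\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcsinh}{arcsinh}
\title{\textbf{Kernel and Rich Regimes without Commutativity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Woodworth et al.\ showed that gradient flow on a diagonal linear network, or on a wide matrix factorization with commuting measurements, selects the interpolant minimizing an explicit regularizer $Q_\mu$, where $\mu$ is the scale of initialization. We extend this theorem to measurements that do not commute. At every scale, the limit is close to the $Q_\mu$ minimizer when the commutators are small enough, with an error linear in their size. The bound is free of the dimension and holds however ill-conditioned the data are. For \emph{arbitrary} measurements it gives relative error $O(\|M_F\|_F^2\log N/\mu^4)$ whenever this quantity is small, where $N$ is the sample size and $M_F$ is the minimum norm interpolant. We show that this order is exact, logarithm included. We also determine when the error vanishes: the $Q_\mu$ characterization holds for all datasets spanning a given subspace if and only if the subspace is a Lie triple system, and otherwise no regularizer can replace it.
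\end{abstract}

\section{Introduction}
An overparametrized model can fit its training data in many ways, and the initialization influences which fit gradient descent returns. Woodworth et al.\ \cite{W} described this dependence exactly for diagonal linear networks and for wide matrix factorizations with commuting measurements. Gradient flow selects the interpolant minimizing a function $Q_\mu$, which passes from the nuclear norm (the ``rich'' regime) to the Frobenius norm (the ``kernel'' regime) as the scale $\mu$ grows. They suggested, with support from experiments, that something similar holds without commutativity.

Later work has clarified when gradient flow is \emph{exactly} a mirror flow. Wu and Rebeschini \cite{WR} showed that mirror descent minimizes $Q_\mu$ for any measurements, but their link to the factorized model requires commutativity. Li et al.\ \cite{LWLA} treated all commuting parametrizations, proved convergence, and showed that matrix factorization is not a mirror flow in general. Some further architectures become mirror flows after a change of time \cite{Az,Ve}. For non-commuting measurements, the nuclear norm conjecture of \cite{G} fails in the rich limit \cite{LLL}, while low-rank recovery from small initialization holds under restricted isometry \cite{LMZ,SSX}. Belabbas \cite{B} observed that the commutative solution can be sensitive to perturbations of the measurements, and that rigorous bounds away from an exactly solvable family are difficult.

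So how much of the $Q_\mu$ characterization survives when the mirror structure is lost? One obstacle is that the theorem of \cite{W} needs no assumption on the conditioning of the data, whereas the usual perturbation arguments do. The infinite-time kernel regime guarantees in \cite{COB} and \cite[Theorem 5]{W}, for example, deteriorate polynomially with the smallest eigenvalue of the Gram matrix.

\paragraph{Our Contributions}
In Section \ref{sec:main} we bound the distance between the gradient flow solution and the $Q_\mu$ minimizer for non-commuting measurements, with no assumption on conditioning, rank or randomness. The commutative theorem is the case of zero error. We show that (a) the linear dependence on the commutators, (b) a polynomial dependence on the scale, and (c) a logarithm of the sample size are all necessary. In Section \ref{sec:general} we give the underlying stability theorem, which applies to any model that is linear in its input. In Section \ref{sec:exact} we find all measurement spans for which the characterization is exact.

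\section{Setup and preliminaries}\label{sec:setup}
We consider the model $M=UV^\top$ with $U,V\in\R^{d\times k}$, trained by gradient flow on $L=\sum_{n=1}^N(\ip{X_n}{M}-y_n)^2$. A \emph{solution} is a matrix with zero loss. We assume that one exists and that $y\ne0$. The initialization satisfies
\begin{equation}\label{eq:init}
UU^\top=VV^\top=2\mu^2I,\qquad UV^\top=0.
\end{equation}
This is the infinite-width initialization analyzed in \cite{W}. The next lemma justifies working with it directly. Its proof, in Appendix \ref{app:basic}, uses the imbalance argument of Min et al.\ \cite{Min}.

\begin{lemma}\label{lem:conv}
Gradient flow from \eqref{eq:init} converges to a solution $M^\infty$. If instead $U,V$ have i.i.d.\ $\mathcal N(0,\alpha^2)$ entries, with $k\to\infty$ and $k\alpha^2\to2\mu^2$, then the limit of gradient flow tends to $M^\infty$ in probability.
\end{lemma}

Let $M_F$ be the solution of minimum Frobenius norm, and let $M_Q$ be the solution minimizing the spectral hypentropy \cite{W,GHS}
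\[
Q_\mu(M)=\mu^2\sum_iq\big(\sigma_i(M)/\mu^2\big),\qquad q(x)=2-\sqrt{4+x^2}+x\arcsinh(x/2).
\]
Let $S$ be the span of the $X_n$, and let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of their Gram matrix. We write
\[
s=\frac{\|M_F\|_F}{2\mu^2},\qquad m=3+\min\{N,\log\kappa\},\qquad z=s^2\log m.
\]
Small $s$ corresponds to the kernel regime and large $s$ to the rich regime. Note that $m\le N+3$ for every dataset. Finally, with the lift $\bar A=[\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}]$, we measure non-commutativity by
\[
\delta=\max\big\{\|\bar A\bar B-\bar B\bar A\|_F:\ A,B\in S,\ \|A\|_F=\|B\|_F=1\big\}.
\]
We always have $\delta\le3$, and $\delta=0$ for diagonal or commuting symmetric measurements. The letters $c,C$ denote positive absolute constants.

\section{The Implicit Bias for Non-Commuting Measurements}\label{sec:main}
Our main result is proven in Appendix \ref{app:main}.

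\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every dataset and every $0<\mu<\infty$,
\[
\eta:=C\,\delta\,z\,(1+z)^C\le1\qquad\Longrightarrow\qquad\|M^\infty-M_Q\|_F\le\eta\,\|M_F\|_F.
\]
\end{theorem}

Taking $\delta=0$ recovers Theorem 4 of \cite{W}, and diagonal measurements give their Theorem 1 with uniform initialization $\alpha=\mu$. For $\delta>0$, the theorem applies through the transition and into the rich regime, as long as $\delta$ is polynomially small in $s$ and $\log N$. For $z\le c$ its hypothesis holds automatically. Thus \emph{every} dataset with $z\le c$ satisfies
\begin{equation}\label{eq:all}
\frac{\|M^\infty-M_Q\|_F}{\|M_F\|_F}\le C\,\frac{\|M_F\|_F^2}{\mu^4}\,\log\big(3+\min\{N,\log\kappa\}\big).
\end{equation}
The condition number enters only through $\log\log\kappa$, and it can be dropped in favor of $\log N$.

\paragraph{Sharpness}
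One might suspect that the logarithm, or the polynomial growth in $s$, is an artifact of the proof. The following theorem, proven in Appendix \ref{app:lower}, shows that neither is.

\begin{theorem}\label{thm:lower}
Fix any $\mu>0$.
\begin{enumerate}
\item[(a)] For every odd $N\ge3$ and every $s>0$ with $s^2\log N\le c$, there is a dataset with these values of $N$ and $s$, with $d=N+1$ and $\kappa=2^{N-1}$, such that $M_Q=M_F$ and
\[\|M^\infty-M_Q\|_F\ge c\,s^2\log N\,\|M_F\|_F.\]
\item[(b)] For every $s>0$, there are datasets with this value of $s$, with $N=d=2$ and with arbitrarily small $\delta>0$, such that
\[\|M^\infty-M_Q\|_F\ge c\,\delta\min\{s^2,\sqrt s\}\,\|M_F\|_F.\]
\end{enumerate}
\end{theorem}

Part (a) matches \eqref{eq:all} up to a constant, both in $N$ and in $\kappa$. Part (b) shows that the error is of first order in $\delta$, and that its coefficient must grow polynomially in the rich regime. We do not determine the best exponent there. Nor does Theorem \ref{thm:main} describe the limit $\mu\to0$ at a fixed $\delta>0$.

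\paragraph{Where the Kernel Regime Begins}
For $s\le1$ we have $\|M_Q-M_F\|_F\le Cs^2\|M_F\|_F$ (Appendix \ref{app:basic}), so \eqref{eq:all} also bounds the distance to the kernel solution $M_F$. Combined with Theorem \ref{thm:lower}(a), this shows that a small relative distance $\epsilon$ from $M_F$ is guaranteed for all datasets precisely when
\[
\mu^2\gtrsim\|M_F\|_F\sqrt{\log N/\epsilon}.
\]
Commuting measurements need no factor of $\log N$. Without commutativity, no scale depending only on $\|M_F\|_F$ ensures the kernel regime for all sample sizes.

\section{A General Approach for Approximating the Implicit Bias}\label{sec:general}
Consider any model $\beta=F(w)$ with $F:\R^p\to\R^d$ of class $C^2$ and $F(w_0)=0$, trained on a solvable system $X\beta=y$ with $y\neq0$. Let $H=X^\top X$, let $S$ be its range, and define $m$ from $H$ as before. Let $\beta_2$ be the minimum $\ell_2$ norm solution, and put $s=\|\beta_2\|$. Up to a constant change of speed, gradient flow is
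\begin{equation}\label{eq:flow}
\dot w=DF(w)^\top\dot\nu,\qquad\dot\nu=H(\beta_2-\beta),\qquad w(0)=w_0,\quad\nu(0)=0.
\end{equation}
Hence $\dot\beta=J(w)\dot\nu$, where $J=DF\,DF^\top$. If $J(w)=\nabla^2\Psi(\nu)$ for a convex $\Psi$ with $\nabla\Psi(0)=0$, then $\beta=\nabla\Psi(\nu)$ with $\nu\in S$. This is the KKT condition for the conjugate $\Psi^*$, and it is the argument of \cite{W}. In general there is an error
\[
\beta-\nabla\Psi(\nu)=\int\big(J(w)-\nabla^2\Psi(\nu)\big)\,d\nu.
\]
Bounding the integrand in norm would cost the length of the path. Even for linear regression, this length can be of order $s\sqrt m$ \cite{GBR}.

We instead use cancellation in the integral. In a suitable clock, $\nu$ is H\"older continuous of order $1/2$ with a constant that does not depend on $m$. This is the borderline exponent for Young's integral \cite{Y}, and so the length enters only through its logarithm. For a path $f$ on $[0,1]$, define
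\[
[f]_m=\sup_{u\ne v}\frac{\|f(u)-f(v)\|}{\min\{|u-v|^{1/2},\,m|u-v|\}},\qquad\tn f=\sup_u\|f(u)\|+[f]_m.
\]
Here $\|\cdot\|$ is the Euclidean norm, or the induced norm for linear maps.

\begin{theorem}\label{thm:stab}
Let $\Psi$ be smooth with $\Psi(0)=0$ and $\nabla\Psi(0)=0$. Suppose that $\nabla^2\Psi\succeq I$ everywhere and $\nabla^2\Psi\preceq bI$ on $K=\{\Psi\le4s^2\}$. Call a path $\nu:[0,1]\to S\cap K$ \emph{admissible} if $\nu(0)=0$ and $[\nu]_m\le100bs$. Suppose that for every admissible $\nu$, every Lipschitz solution of $dw=DF(w)^\top d\nu$ from $w_0$ satisfies
\[
\tn\Gamma\le\gamma,\qquad\text{where }\ \Gamma=\big(J(w)-\nabla^2\Psi(\nu)\big)\big|_S.
\]
If $\gamma b^2\log m\le c$, then gradient flow converges to a solution $\beta^\infty$, and the solution $\beta_Q$ minimizing $\Psi^*$ satisfies
\[
\|\beta^\infty-\beta_Q\|\le C\gamma b^2s\log m.
\]
\end{theorem}

The proof is in Appendix \ref{app:stab}. Checking the hypothesis requires no knowledge of the residuals or of the training time.

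\paragraph{Deeper Models}
Taking $\Psi$ quadratic gives a version of the kernel half of \cite[Theorem 2]{W} for linear networks of any depth and architecture. The proof is also in Appendix \ref{app:stab}.

\begin{corollary}\label{cor:deep}
Let $F$ be $D$-homogeneous with $F(w_0)=0$ and $J(w_0)\succ0$. Let $\beta_0^*$ be the solution minimizing the tangent kernel norm $\|\beta\|_0=\|J(w_0)^{-1/2}\beta\|$. There is a constant $C_F$, depending only on $F$ and $w_0$, with the following property. For every dataset, if $\eta:=C_F\alpha^{-D}\|\beta_0^*\|_0\log(N+3)\le1$, then gradient flow from $\alpha w_0$ converges to a solution with $\|\beta^\infty-\beta_0^*\|_0\le\eta\|\beta_0^*\|_0$.
\end{corollary}

\section{When the Characterization Is Exact}\label{sec:exact}
Commutativity is sufficient for $M^\infty=M_Q$, but it is not necessary. Define
\[
T_AB=AA^\top B-2AB^\top A+BA^\top A,\qquad\text{so that}\qquad\overline{T_AB}=[\bar A,[\bar A,\bar B]].
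\]
We call $S$ a \emph{Lie triple system} if $T_AB\in S$ for all $A,B\in S$. This is Mostow's condition for $\exp(\bar S)$ to be totally geodesic among positive definite matrices \cite{Mo}. In Appendix \ref{app:exact} we prove:

\begin{theorem}\label{thm:exact}
For any $0<\mu<\infty$ and any subspace $S$, the following are equivalent.
\begin{enumerate}
\item[(i)] $S$ is a Lie triple system.
\item[(ii)] $M^\infty=M_Q$ for every dataset whose measurements span $S$.
\item[(iii)] Among datasets whose measurements span $S$, the limit $M^\infty$ depends only on the set of solutions.
\end{enumerate}
\end{theorem}

If $M^\infty$ were always the unique minimizer of some regularizer over the solutions, then (iii) would hold. So on any given span, either $Q_\mu$ is the implicit regularizer or there is none.

A non-commuting example is the space of matrices $A\otimes I+I\otimes B$ with $A,B$ symmetric. It corresponds to observing the two symmetrized partial traces of $M$, and the entire transition described in \cite{W} carries over to it. In the other direction, $I$ and $e_1e_2^\top$ commute but do not span a Lie triple system. Commutativity in \cite[Theorem 4]{W} should therefore be read as commutativity of the lifts.

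\paragraph{Matrix Completion}
The proof also lends support to the matrix completion experiments of \cite{W}. Fix any dataset with orthonormal measurements, such as any set of observed entries, and let $\Pi^\perp$ project onto $S^\perp$. As $\mu\to\infty$,
\begin{equation}\label{eq:mc}
M_Q=M_F+\frac{\Pi^\perp(M_FM_F^\top M_F)}{24\mu^4}+O(\mu^{-8}),\qquad M^\infty=M_Q+O(\mu^{-8}).
\end{equation}
Thus $Q_\mu$ predicts the first departure from the kernel regime for every observation pattern.

\appendix
\section{Normalization and Proof of Lemma \ref{lem:conv}}\label{app:basic}
In all proofs about matrix factorization, we divide $U,V$ by $\mu$, divide the labels by $2\mu^2$, and rescale time. The model becomes $M=F(U,V)=\frac12UV^\top$, with $\|M_F\|_F=s$, and the flow has the form \eqref{eq:flow} with $H=\sum_n\ip{X_n}{\cdot}X_n$. Put $B=\dot\nu=H(M_F-M)$, $W=[\begin{smallmatrix}U\\V\end{smallmatrix}]$ and $G=\frac12WW^\top$. Using subscripts for $d\times d$ blocks,
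\begin{equation}\label{eq:G}
\dot G=\tfrac12(\bar BG+G\bar B),\quad G(0)=I,\qquad M=G_{12},\qquad JB=\tfrac12(G_{11}B+BG_{22}).
\end{equation}
Let
\begin{equation}\label{eq:Psi}
\Psi(P)=\tfrac12\tr(e^{\bar P}-I)=\sum_i(\cosh\sigma_i(P)-1).
\end{equation}
Then $\nabla\Psi(P)=(e^{\bar P})_{12}=:\sinh P$, and $Q_\mu(2\mu^2M)=2\mu^2\Psi^*(M)$. By the KKT conditions,
\begin{equation}\label{eq:kkt}
\text{a solution equals $M_Q$ if and only if it is $\sinh P$ for some $P\in S$.}
\end{equation}
Write $M_Q=\sinh P_Q$. Since $\|P_Q\|_F^2\le\ip{P_Q}{M_Q}=\ip{P_Q}{M_F}$, we have $\|P_Q\|_F\le s$. Moreover
\begin{equation}\label{eq:QF}
M_Q-M_F=\Pi^\perp(\sinh P_Q-P_Q),
\end{equation}
which has norm at most $Cs^3$ for $s\le1$.

Let $\Sigma=\operatorname{diag}(I,-I)$, which anticommutes with every lift. By \eqref{eq:G}, $G\Sigma G$ solves $\dot Y=\frac12(\bar BY+Y\bar B)$, as does the constant $\Sigma$. Hence, for any integrable $B(t)$,
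\begin{equation}\label{eq:inv}
G\Sigma G=\Sigma,\qquad G_{11}=(I+MM^\top)^{1/2},\qquad G_{22}=(I+M^\top M)^{1/2}.
\end{equation}
The last two identities come from the diagonal blocks of the first.

\begin{proof}[Proof of Lemma \ref{lem:conv}]
Let $\lambda$ be the smallest nonzero eigenvalue of $H$. By \eqref{eq:inv}, $J\succeq I$, so $\dot L=-2\ip B{JB}\le-2\lambda L$. Thus $B=O(e^{-\lambda t})$. By Gr\"onwall's inequality $G$ is bounded, and it converges.

Now let $G(0)$ be merely close to $I$. The matrix $U^\top U-V^\top V=W^\top\Sigma W$ is conserved. Its nonzero eigenvalues are those of $2\Sigma G(0)$, so $d$ of them exceed $1$. It is dominated by $U^\top U$, so $UU^\top\succeq I$ and $J\succeq\frac14I$ at all times. Therefore $G(t)$ converges uniformly over such initial values, and its limit is continuous in $G(0)$. For the Gaussian initialization, $G(0)\to I$ in probability.
\end{proof}

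\section{Proof of Theorem \ref{thm:stab} and Corollary \ref{cor:deep}}\label{app:stab}
We first record the endpoint form of Young's estimate. Note that $\tn{fg}\le\tn f\,\tn g$ for any product satisfying $\|fg\|\le\|f\|\|g\|$.

\begin{lemma}\label{lem:young}
Let $f,g$ be Lipschitz paths, with $f$ taking values in linear maps. For $0\le u\le v\le1$,
\[
\Big\|\int_u^v(f-f(u))\,dg\Big\|\le C\log m\,[f]_m[g]_m\,(v-u).
\]
Consequently, $E(v)=\int_0^vf\,dg$ satisfies $[E]_m\le(\sup\|f\|+C\log m\,[f]_m)[g]_m$ and $\tn E\le C\log m\,\tn f\,[g]_m$.
\end{lemma}
\begin{proof}
Let $h=v-u$, and consider the left Riemann sums over $2^j$ equal pieces. The sum for $j=0$ vanishes, and the sums converge to the integral. Passing from $j$ to $j+1$ adds $2^j$ terms. Each is an increment of $f$ times an increment of $g$, over intervals of length $h2^{-j-1}$. Their total is at most $[f]_m[g]_m\,h\min\{1,m^22^{-j}\}$, and summing over $j$ proves the first claim.

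The bound on $[E]_m$ follows from $E(v)-E(u)=f(u)(g(v)-g(u))+\int_u^v(f-f(u))\,dg$, together with $\|E(v)-E(u)\|\le\sup\|f\|\,[g]_m\,mh$. Finally, $\sup\|E\|\le[E]_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
The flow exists for all time because $\int\|\dot w\|^2\le L(0)$. Write $\Delta=\beta_2-\beta$, so that $L=\ip\Delta{H\Delta}$ and $\dot\nu=H\Delta$. The loss is non-increasing. It is also positive, since an equilibrium cannot be reached in finite time. Put $R=100bs$ and define the strictly increasing clock
\[
u(t)=\frac1{4s^2}\int_0^tL+\frac2{Rm}\int_0^t\|\dot\nu\|.
\]
Call $T$ \emph{good} if $u(T)\le1$ and $\nu|_{[0,T]}$, written as a function of $u$ and extended by a constant, is admissible. The good times form a closed interval containing $0$. We show that every constraint has slack at a good time $T$.

\paragraph{The error term}
Let $E=\beta-\nabla\Psi(\nu)=\int\Gamma\,d\nu$. For $r\le t\le T$, Lemma \ref{lem:young} and integration by parts give
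\begin{gather}
\|E(t)\|\le C\gamma R\log m\le s,\label{eq:E}\\
\Big|\int_r^t\ip{E(t)-E}{d\nu}\Big|=\Big|\int_r^t\ip{\nu-\nu(r)}{\Gamma\,d\nu}\Big|\le C\gamma R^2\log m\,\big(u(t)-u(r)\big)\le\frac{s^2}2\big(u(t)-u(r)\big).\label{eq:E2}
\end{gather}
In \eqref{eq:E2}, the integrand vanishes at $r$ and has seminorm at most $2R\gamma$. The last inequality in each line uses $\gamma b^2\log m\le c$. Likewise $|\ip{E(t)}{\nu(t)}|\le s^2/2$. Taking $r=0$, we obtain $|\int_0^t\ip E{d\nu}|\le s^2$.

\paragraph{Energy}
We have $\frac d{dt}\big(\Psi(\nu)-\ip{\beta_2}\nu\big)=-L-\ip E{\dot\nu}$. Therefore
\[
\int_0^tL+\Psi(\nu(t))\le s\|\nu(t)\|+s^2.
\]
Since $\Psi(\nu)\ge\frac12\|\nu\|^2$, it follows that
\begin{equation}\label{eq:energy}
\|\nu\|\le(1+\sqrt3)s,\qquad\Psi(\nu)\le(2+\sqrt3)s^2<4s^2,\qquad\int_0^TL\le\tfrac32s^2.
\end{equation}
The set $K$ is convex and contains $0$, so $\|\nabla\Psi(\nu)\|\le3bs$. With \eqref{eq:E}, this gives $\|\Delta\|\le\rho:=5bs$.

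\paragraph{Length}
Since $\dot\nu\in S$ and $\gamma\le\frac12$, we have $-\dot L=2\ip{\dot\nu}{J\dot\nu}\ge\|\dot\nu\|^2$. Let $\lambda_1\ge\dots\ge\lambda_\ell$ be the nonzero eigenvalues of $H$, and set $\lambda_{\ell+1}=0$. Expanding $\Delta$ in eigenvectors gives
\[
\|\dot\nu\|^2\ge\lambda_i(L-\lambda_{i+1}\rho^2)\qquad\text{for every }i\le\ell.
\]
So while $2\lambda_{i+1}\rho^2\le L\le2\lambda_i\rho^2$, we have $\|\dot\nu\|^2\ge\lambda_iL/2$, and hence $\|\dot\nu\|\le-\dot L\sqrt{2/(\lambda_iL)}$. The length traveled in this period is at most $4\rho(1-\sqrt{\lambda_{i+1}/\lambda_i})$. These periods cover $[0,T]$, because $L(0)\le\lambda_1s^2$. Using $1-x\le\min\{1,-\log x\}$,
\begin{equation}\label{eq:length}
\int_0^T\|\dot\nu\|\le4\rho\min\{N,\,1+\tfrac12\log\kappa\}\le20bsm.
\end{equation}
Together, \eqref{eq:energy} and \eqref{eq:length} give $u(T)\le\frac38+\frac25<1$.

\paragraph{H\"older continuity}
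For $\tau\le t$, the Cauchy--Schwarz inequality and monotonicity of the loss give
\[
\ip{\beta(t)-\beta(\tau)}{\dot\nu(\tau)}=\ip{\Delta(\tau)-\Delta(t)}{H\Delta(\tau)}\le2L(\tau).
\]
By strong convexity and \eqref{eq:E2},
\[
\tfrac12\|\nu(t)-\nu(r)\|^2\le\int_r^t\ip{\nabla\Psi(\nu(t))-\nabla\Psi(\nu)}{d\nu}\le2\int_r^tL+\frac{s^2}2\big(u(t)-u(r)\big)\le\tfrac{17}2s^2\big(u(t)-u(r)\big).
\]
By the definition of the clock, $\nu$ is $\frac12Rm$-Lipschitz in $u$ at all times. Hence $[\nu]_m\le R/2$ up to time $T$.

Now increase $T$ slightly. Pairs of times at clock distance at most $m^{-2}$ satisfy the seminorm constraint by the Lipschitz bound. The other pairs satisfy it by uniform continuity, since $R/2<R$. The constraints on $u$ and $\Psi$ also persist. So every time is good.

\paragraph{The limit}
By \eqref{eq:length}, $\nu$ and $E$ converge. So $\beta$ converges to $\beta^\infty=\nabla\Psi(\nu^\infty)+E^\infty$, which is a solution because $\int L<\infty$.

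Let $\nu_Q$ minimize $\Psi(\nu)-\ip{\beta_2}\nu$ over $S$. Then $\nabla\Psi(\nu_Q)$ is a solution, and it equals $\beta_Q$ by the KKT conditions. Also $\frac12\|\nu_Q\|^2\le\Psi(\nu_Q)\le s\|\nu_Q\|$, so $\nu_Q\in K$. Since $\beta^\infty-\beta_Q\perp S$,
\[
\|\nu^\infty-\nu_Q\|^2\le\ip{\nu^\infty-\nu_Q}{\nabla\Psi(\nu^\infty)-\nabla\Psi(\nu_Q)}=-\ip{\nu^\infty-\nu_Q}{E^\infty}.
\]
Thus $\|\beta^\infty-\beta_Q\|\le(b+1)\|E^\infty\|$, and \eqref{eq:E} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:deep}]
Replace $F$ by $J(w_0)^{-1/2}F$ and $X$ by $XJ(w_0)^{1/2}$, so that $J(w_0)=I$. By homogeneity we may start from $w_0$ with labels $\alpha^{-D}y$, so $s=\alpha^{-D}\|\beta_0^*\|_0$. Take $\Psi=\frac12\|\cdot\|^2$ and $b=1$.

Let $\ell\ge1$ be a Lipschitz constant for $DF$ on the unit ball around $w_0$. Given an admissible $\nu$, stop both $\nu$ and $w$ when $\|w-w_0\|$ reaches $1/\ell$. Then $\|DF(w)\|\le2$, and Lemma \ref{lem:young} gives $[w]_m\le(2+C\ell\log m\,[w]_m)\,100s$. If $\ell s\log m\le c$, this implies $[w]_m\le400s<1/\ell$, so the stopping never occurs. Hence $\tn{J(w)-I}\le C\ell s$, and Theorem \ref{thm:stab} applies with $\gamma=C\ell s$.
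\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We apply Theorem \ref{thm:stab} with $\Psi$ from \eqref{eq:Psi}. This function is $\frac12\|P\|_F^2$ plus a positive combination of the convex functions $\tr\bar P^{2j}$, so $\nabla^2\Psi\succeq I$. Its Hessian is
\[
\nabla^2\Psi(\nu)B=\Big(\int_0^1e^{v\bar\nu}\bar Be^{(1-v)\bar\nu}\,dv\Big)_{12},
\]
which has norm at most $e^{\|\nu\|_{\rm op}}$. On $K$ we have $e^{\|\nu\|_{\rm op}}\le2\cosh\|\nu\|_{\rm op}\le b:=2+8s^2$.

In this proof, $x\lesssim x'$ means $x\le C(1+s)^Cx'$. Let $\nu$ be admissible, so that $\tn\nu\lesssim s$. We measure matrix exponentials in operator norm and other matrices in Frobenius norm. The exponential is $b$-Lipschitz on matrices of operator norm at most $\log b$, so
\begin{equation}\label{eq:exp}
\tn{e^{v\bar\nu}}\lesssim1,\qquad\tn{e^{v\bar\nu}-I}\lesssim s\qquad(|v|\le1).
\end{equation}
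The map $B\mapsto[\bar\nu,\bar B]$ on $S$ is linear in $\nu\in S$ and has norm at most $\delta\|\nu\|_F$. As a path, it therefore satisfies $\tn{\cdot}\lesssim\delta s$.

Define two paths of linear maps on $S$:
\begin{align*}
\Gamma_0B&=\tfrac12(e^{\bar\nu}\bar B+\bar Be^{\bar\nu})-\int_0^1e^{v\bar\nu}\bar Be^{(1-v)\bar\nu}dv=\tfrac12\int_0^1v(1-v)\,e^{v\bar\nu}[\bar\nu,[\bar\nu,\bar B]]e^{(1-v)\bar\nu}dv,\\
\Xi B&=\tfrac12e^{-\bar\nu/2}\bar Be^{\bar\nu/2}-\tfrac12\int_0^1e^{-v\bar\nu/2}\bar Be^{v\bar\nu/2}dv=-\tfrac14\int_0^1v\,e^{-v\bar\nu/2}[\bar\nu,\bar B]e^{v\bar\nu/2}dv.
\end{align*}
In each line, the second form follows by integration by parts in $v$. The second forms and \eqref{eq:exp} give $\tn{\Gamma_0}\lesssim\delta s^2$ and $\tn\Xi\lesssim\delta s$. The first forms give
\[
\Xi B+(\Xi B)^\top=e^{-\bar\nu/2}(\Gamma_0B)e^{-\bar\nu/2}.
\]

Let $G$ solve \eqref{eq:G} with $B=\dot\nu$. For commuting measurements $G$ would equal $e^{\bar\nu}$, so we study $Z=e^{-\bar\nu/2}Ge^{-\bar\nu/2}-I$. Differentiating,
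\[
dZ=(\Xi\,d\nu)(I+Z)+(I+Z)(\Xi\,d\nu)^\top=e^{-\bar\nu/2}(\Gamma_0\,d\nu)e^{-\bar\nu/2}+(\Xi\,d\nu)Z+Z(\Xi\,d\nu)^\top.
\]
Since $Z(0)=0$, Lemma \ref{lem:young} gives
\[
\tn Z\lesssim\log m\,(\delta s^2+\delta s\tn Z)\,s=\delta zs+\delta z\tn Z.
\]
The path $Z$ is Lipschitz, so $\tn Z$ is finite. As $s^2\le z$, the hypothesis $\eta\le1$ with a large enough constant lets us absorb the last term. Thus $\tn Z\lesssim\delta zs\le s$.

Put $Y=G-e^{\bar\nu}=e^{\bar\nu/2}Ze^{\bar\nu/2}$. By \eqref{eq:G},
\[
\Gamma B=(\Gamma_0B)_{12}+\tfrac12(Y_{11}B+BY_{22}).
\]
Only the diagonal blocks of $Y$ appear, and these gain a factor of $s$. Indeed, \eqref{eq:inv} and $\Sigma e^{\bar\nu/2}=e^{-\bar\nu/2}\Sigma$ imply $(I+Z)\Sigma(I+Z)=\Sigma$. So the block-diagonal part of $Z$ is
\[
\tfrac12(Z+\Sigma Z\Sigma)=-\tfrac12Z\Sigma Z\Sigma.
\]
Also $\tn{Y-Z}\lesssim s\tn Z$ by \eqref{eq:exp}. Hence $\tn{Y_{11}}+\tn{Y_{22}}\lesssim\tn Z^2+s\tn Z\lesssim\delta zs^2$.

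We may therefore take $\gamma\lesssim\delta s^2(1+z)$, and then $\gamma b^2\log m\lesssim\delta z(1+z)$. For a large enough constant in the definition of $\eta$, Theorem \ref{thm:stab} applies and gives $\|M^\infty-M_Q\|_F\le\eta s$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{Part (a)}
We arrange for an unobserved coordinate to record the area swept out by the trajectory. The area is large because the triangular part of the Hilbert transform has logarithmic norm, a classical fact \cite{KP}.

\paragraph{The dataset}
Let $n=N-1$, which is even, and index $\R^{n+2}$ by $0,1,\dots,n,*$. Define $\Omega$ by $\Omega e_0=e_*$ and $\Omega e_*=-e_0$, and for $1\le j,k\le n$ by
\[
\Omega_{jk}=\frac2{n\sin(\pi(j-k)/n)}\ \text{ if $j-k$ is odd},\qquad\Omega_{jk}=0\ \text{ otherwise}.
\]
The $n\times n$ block equals $\sum_l-i\operatorname{sign}(l)\phi_l\phi_l^*$, where $l$ ranges over the odd integers with $|l|<n$ and the vectors $\phi_l(j)=n^{-1/2}e^{i\pi lj/n}$ are orthonormal. Thus $\Omega^\top=-\Omega$ and $\Omega^2=-I$. The entries of this block below the diagonal are nonnegative. All of its rows have the same absolute sum $\omega$, with $\omega\ge1$ and $\omega\asymp\log N$. In particular, the matrix $(|\Omega_{jk}|)$ has operator norm at most $\omega$.

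Let $\iota(x)$ be the square matrix whose first two rows are $x$ and $\Omega x$ and whose other rows vanish. Then $\ip{\iota(x)}{\iota(x')}=2\ip x{x'}$. For $0\le j\le n$, take $\lambda_j=2^{-j}$ and $X_j=\sqrt{\lambda_j/2}\,\iota(e_j)$, and set $\lambda_*=0$. Choose the labels so that $M_F=\iota(\xi)$, where
\[
\xi_0=\varepsilon/\sqrt2,\qquad\xi_1=\dots=\xi_n=\varepsilon/\sqrt{2n},\qquad\xi_*=0,\qquad\varepsilon=\|\xi\|=s/\sqrt2.
\]
The two nonzero singular values of $M_F$ are equal, so $M_F=\sinh(aM_F)$ for a scalar $a$. By \eqref{eq:kkt}, $M_Q=M_F$.

\paragraph{The dynamics}
If $M=\iota(x)$, then $B=\iota(r)$ with $r_j=\lambda_j(\xi_j-x_j)$. Put $\rho=\sqrt{1+\|x\|^2}$. By \eqref{eq:inv}, $G_{11}B=\rho B$ and $G_{22}=I+M^\top M/(1+\rho)$. Also $BM^\top M=\iota(\ip rx x+\ip r{\Omega x}\Omega x)$. So the flow stays in the range of $\iota$. Dividing its speed by $(1+\rho)/2$, which does not affect the limit, gives
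\[
\dot x=r+g,\qquad g=\frac{\ip rx\,x+\ip r{\Omega x}\,\Omega x}{(1+\rho)^2}.
\]
Without $g$, the solution would be $x_j^0=\xi_jf_j$ with $f_j=1-e^{-\lambda_jt}$, and $r^0=\dot x^0$. We have $x_j-x_j^0=\int_0^te^{-\lambda_j(t-\tau)}g_j\,d\tau$ and $r_j-r_j^0=-\lambda_j(x_j-x_j^0)$. Hence, on any interval $[0,T]$,
\begin{equation}\label{eq:pert}
\sup|x_j-x_j^0|\le v_j,\qquad\int|r_j-r_j^0|\le v_j,\qquad\text{where }v_j=\int|g_j|.
\end{equation}
By Minkowski's inequality, $\|v\|\le V:=\int\|g\|$. For any two paths $a,a'$,
\begin{equation}\label{eq:bil}
\int|\ip a{\Omega a'}|\le\omega\Big(\sum_j\Big(\int|a_j|\Big)^2\Big)^{1/2}\Big(\sum_j\sup|a'_j|^2\Big)^{1/2},
\end{equation}
and the same holds with $I$ and $1$ in place of $\Omega$ and $\omega$. It follows that $V\le\frac\omega2(\varepsilon+V)^3$. Since $\omega\varepsilon^2$ is small, continuity in $T$ gives $V\le4\omega\varepsilon^3<\varepsilon$ for all $T$.

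\paragraph{The unobserved coordinate}
We have $x_*(\infty)=\int_0^\infty g_*$ and $(\Omega x)_*=x_0$. Using $|x_*|\le V$, $\rho=1+O(\varepsilon^2)$, \eqref{eq:pert} and \eqref{eq:bil},
\[
x_*(\infty)=\frac14\int\ip{r^0}{\Omega x^0}\,x_0^0+O(\omega^2\varepsilon^5)=\frac{\varepsilon^3}{8\sqrt2\,n}\sum_{1\le k<j\le n}\Omega_{jk}\int f_0\,(f_k\dot f_j-f_j\dot f_k)+O(\omega^2\varepsilon^5),
\]
with absolute constants. The ratio $\dot f_j/f_j=\lambda_j/(e^{\lambda_jt}-1)$ is decreasing in $\lambda_j$, so $f_k\dot f_j-f_j\dot f_k\ge0$ for $k<j$. Moreover $f_0\ge f_k\ge2f_j-f_j^2$. Each integral is therefore at least
\[
\int f_k(f_k\dot f_j-f_j\dot f_k)=\frac32\int f_k^2\dot f_j-\frac12\ge\frac32\int_0^1(2f-f^2)^2df-\frac12=\frac3{10}.
\]
Since $\sum_{k<j}\Omega_{jk}=n\omega/2$, we get $x_*(\infty)\ge\omega\varepsilon^3/80-C\omega^2\varepsilon^5\ge\omega\varepsilon^3/100$. The relative error is $x_*(\infty)/\varepsilon\ge cs^2\log N$.\qed

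\subsection{Part (b)}
Let $A_1=[\begin{smallmatrix}1&\varepsilon\\\varepsilon&0\end{smallmatrix}]$ and $A_2=[\begin{smallmatrix}0&0\\0&1\end{smallmatrix}]$. Take the measurements $A_1$ and $\sqrt\tau A_2$, with $M_F=\frac s{\sqrt2}(A_1/\|A_1\|_F+A_2)$. Then $0<\delta\le2\varepsilon$ for $\varepsilon>0$. Define $\theta$ by $\sinh\theta=s/\sqrt2$. In this proof, subscripts on $M$ and $Y$ denote entries.

Since $B=r_1A_1+r_2A_2$ is symmetric, \eqref{eq:G} reduces to $M=\frac12(Y-Y^{-1})$, where $\dot Y=\frac12(BY+YB)$ and $Y(0)=I$. The off-diagonal entry obeys $\dot Y_{12}=\frac12(r_1+r_2)Y_{12}+\frac\varepsilon2r_1\tr Y$. Therefore
\[
\frac{Y_{12}(\infty)}\varepsilon=\frac12\int_0^\infty r_1\tr Y\,\exp\Big(\frac12\int_t^\infty(r_1+r_2)\Big)dt,\qquad M_{12}=\frac{Y_{12}}2\Big(1+\frac1{\det Y}\Big).
\]
At $\varepsilon=0$ we have $Y=\operatorname{diag}(e^{\nu_1},e^{\nu_2})$ and $r_i=\dot\nu_i$, where $\nu_1$ increases from $0$ to $\theta$ and $\nu_2(t)=\nu_1(\tau t)$. For fixed $\tau$, the exponential decay of $B$ is uniform as $\varepsilon\to0$. Dominated convergence gives
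\[
\lim_{\varepsilon\to0}\frac{M^\infty_{12}}\varepsilon=I_\tau\cosh\theta,\qquad I_\tau=\int\cosh\Big(\frac{\nu_1-\nu_2}2\Big)d\nu_1\ \longrightarrow\ 2\sinh\frac\theta2\quad\text{as }\tau\to0.
\]
On the other hand, $P_Q=p_1A_1+p_2A_2$ with $p_1,p_2\to\theta$, so $(M_Q)_{12}/\varepsilon\to\theta\cosh\theta$. Choose $\tau$ small and then $\varepsilon$ small. The relative error is at least $c\,\varepsilon\coth\theta\,(2\sinh\frac\theta2-\theta)$, which is of order $\varepsilon\min\{s^2,\sqrt s\}$.\qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
By \eqref{eq:inv}, $G$ is positive definite and $\Sigma G\Sigma=G^{-1}$. So $\log G$ anticommutes with $\Sigma$, and we can write $G=e^{\bar P}$ and $M=\sinh P$. Let $\mathrm{ad}=[\bar P,\cdot\,]$. Multiplying \eqref{eq:G} on both sides by $e^{-\bar P/2}$ gives
\[
\frac{\sinh(\mathrm{ad}/2)}{\mathrm{ad}/2}\,\dot{\bar P}=\cosh(\mathrm{ad}/2)\,\bar B.
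\]
Both functions are even, and $\mathrm{ad}^2$ acts on lifts as the symmetric positive semidefinite operator $T_P$. Therefore
\begin{equation}\label{eq:P}
\dot P=\varphi(T_P)B,\qquad\varphi(x)=\frac{\sqrt x}2\coth\frac{\sqrt x}2=1+\frac x{12}+O(x^2).
\end{equation}

\paragraph{(i) implies (ii)}
For $P\in S$, the operator $T_P$ preserves $S$, and hence so does $\varphi(T_P)$. Regard $B(t)\in S$ as given. The vector field in \eqref{eq:P} is then smooth and tangent to $S$, so $P(t)\in S$ for all $t$. Lemma \ref{lem:conv} and \eqref{eq:kkt} give $M^\infty=M_Q$.

\paragraph{(ii) implies (iii)}
The matrix $M_Q$ depends only on the set of solutions.

\paragraph{(iii) implies (i)}
Fix a dataset, let $p(t)=(I-e^{-tH})M_F$, and then multiply the labels by $\varepsilon\to0$. Constants below may depend on the dataset. As in Lemma \ref{lem:conv}, $B=O(\varepsilon e^{-\lambda t})$, so $P=O(\varepsilon)$ and $J=I+O(\varepsilon^2)$. From $\dot B=-HJB$ we get $B=\varepsilon\dot p+O(\varepsilon^3(1+t)e^{-\lambda t})$, and then $P=\varepsilon p+O(\varepsilon^3)$. Since $B\in S$, \eqref{eq:P} yields
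\[
\Pi^\perp P^\infty=\frac{\varepsilon^3}{12}\Pi^\perp\int_0^\infty T_p\dot p\,dt+O(\varepsilon^5).
\]
Next, $P^\infty-P_Q=(I+O(\varepsilon^2))(M^\infty-M_Q)$, where $P_Q\in S$ and $M^\infty-M_Q\in S^\perp$. Applying $\Pi^\perp$ shows that
\begin{equation}\label{eq:third}
M^\infty-M_Q=\frac{\varepsilon^3}{12}\,\Pi^\perp\int_0^\infty T_p\dot p\,dt+O(\varepsilon^5).
\end{equation}
For orthonormal measurements, $\dot p$ is parallel to $p$, so $T_p\dot p=0$ and $M^\infty-M_Q=O(\varepsilon^5)$. Taking $\varepsilon=1/(2\mu^2)$ and expanding \eqref{eq:QF} proves \eqref{eq:mc}.

Now suppose that $T_{A_1}A_2\notin S$ for some $A_1,A_2\in S$. Since $T_{A_1}A_1=0$, we may take $A_1,A_2$ orthonormal. Extend them to an orthonormal basis of $S$. Compare the dataset given by this basis with the one in which $A_2$ is replaced by $\sqrt2A_2$, choosing labels so that both have $M_F=aA_1+A_2$. The two datasets have the same solutions.

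For the second dataset, $p=afA_1+(2f-f^2)A_2$ with $f=1-e^{-t}$. Thus $[\bar p,\dot{\bar p}]=-af^2\dot f\,[\bar A_1,\bar A_2]$, and
\[
\int_0^\infty T_p\dot p\,dt=-\frac{a^2}4T_{A_1}A_2+\frac{3a}{10}T_{A_2}A_1.
\]
For large $a$ this lies outside $S$. By \eqref{eq:third}, the two datasets have different limits for small $\varepsilon$, so (iii) fails.\qed

\end{document}
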